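# A short proof of the error and sample guarantees of ALKIA-X

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit approximation of a robust model predictive controller is safe if its error is uniformly small. The kernel interpolation algorithm ALKIA-X of Tokmak, Fiedler, Zeilinger, Trimpe, and Köhler computes such approximations, and their main theorem bounds its error and its number of samples. We give a short, self-contained proof of this theorem. Termination follows from the continuity of a single function at the origin. The error bound follows because the interpolation residual vanishes at the nearest sample. The proof needs no power function, eigenvector computation, or condition number estimate, and it removes one of the three assumptions of the original theorem.

## I. Introduction

Model predictive control (MPC) solves an optimization problem at every time step, which can be too slow for fast systems. A common remedy is to compute an explicit approximation of the feedback law offline. If the MPC tolerates input disturbances of size $\epsilon$, then any approximation with uniform error at most $\epsilon$ retains its closed-loop guarantees [2].

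Tokmak et al. [1] construct such an approximation with ALKIA-X. The algorithm splits the domain adaptively into cubes, estimates a reproducing kernel Hilbert space (RKHS) norm on each, and interpolates on a grid chosen according to this estimate. The main result [1, Theorem 2] bounds the number of samples and guarantees the accuracy $\epsilon$. In this paper, we simplify its proof.

*Related work:* The proof in [1] controls the error through the power function. It evaluates this function at the center of a cube by an eigenvector argument and assumes that the center is the maximizer. Termination is obtained by carrying a condition number estimate through the formula for the norm estimate. We keep two ideas from [1]: small cubes are never split, and the RKHS modulus of continuity determines how small they must be.

The tools in our error bound are classical. Kernel interpolation is an orthogonal projection [3]. Williams and Vivarelli [4] bound the posterior variance of a Gaussian process using only the nearest sample; see also [5, Corollary 3.1] and, in a control setting, [6, Lemma 1]. We apply this nearest-sample idea directly to the residual. The separate problem of estimating RKHS norms reliably is studied in [7]. We are not aware of another proof of [1, Theorem 2].

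*Contribution:* We prove [1, Theorem 2] for the unchanged algorithm from three observations:

- **(O1)** Measured in units of $\epsilon$, the norm estimate is the same continuous function of the data on every cube, and its value at zero is less than one.
- **(O2)** All samples lie on one dyadic grid.
- **(O3)** The residual vanishes at the nearest sample, and its norm is at most that of the interpolated function.

The assumption on the maximizer of the power function [1, Assumption 2] is not needed. We also show that it fails for some admissible kernels.

*Outline:* Section II fixes the setting. Section III recalls the algorithm, proves the theorem, and compares the proof with the original one. Section IV concludes.

*Notation:* We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norm, and $\mathrm{card}(X)$ for the number of elements of $X$. Cubes are closed and axis-parallel. Grids are ordered lexicographically. Numbered items of [1] refer to its arXiv version.

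## II. Problem Setting and Preliminaries

We state the approximation problem (Section II-A) and then the only property of kernels that the proof requires (Section II-B).

### A. Problem setting

The ground truth $f:\mathcal X\to\mathbb R$ on $\mathcal X=[0,1]^n$, e.g., one component of an MPC feedback law, can be queried without noise. Given $\epsilon>0$, the task is to compute a function $h$ with

$$|f(x)-h(x)|\le\epsilon\qquad\forall x\in\mathcal X.\tag{1}$$

As throughout [1], $f$ belongs to the RKHS $\mathcal H$ of a kernel $k$ on $\mathcal X$, with norm $\|f\|_k$.

### B. Preliminaries on kernels

**Assumption 1** ([1, Assumption 1])**.** The kernel $k$ is continuous and strictly positive definite. It has the form $k(x,x')=\tilde k(\|x-x'\|_2)$, where $\tilde k:[0,\infty)\to(0,1]$ is strictly decreasing and $\tilde k(0)=1$.

Let $\mathfrak K:=1-\tilde k$. For $t\in(0,\infty]$, let $\mathfrak K^{-1}(t):=\sup\{s\ge0:\mathfrak K(s)\le t\}\in(0,\infty]$, which is the usual inverse on the range of $\mathfrak K$. Continuity and monotonicity give

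$$\mathfrak K(s)\le t\iff s\le\mathfrak K^{-1}(t)\qquad\forall s\in[0,\sqrt n].\tag{2}$$

A cube $\mathcal X_a\subseteq\mathcal X$ of edge length $\ell_a$ carries the rescaled kernel $k_a(x,x'):=\tilde k(\|x-x'\|_2/\ell_a)$. We denote its RKHS by $\mathcal H_a$ and its norm by $\|\cdot\|_a$. For $\mathcal X_a=\mathcal X$, these are $\mathcal H$ and $\|\cdot\|_k$. The following bounds are standard; the second is also used in [1, Lemma 1].

**Lemma 1.** *Under Assumption 1, all $\varphi\in\mathcal H_a$ and $x,x'\in\mathcal X_a$ satisfy*

$$|\varphi(x)|\le\|\varphi\|_a,\qquad|\varphi(x)-\varphi(x')|\le\|\varphi\|_a\sqrt{2\mathfrak K(\|x-x'\|_2/\ell_a)}.$$

*Proof.* Use the reproducing property $\varphi(x)=\langle\varphi,k_a(\cdot,x)\rangle_a$ and the Cauchy–Schwarz inequality, with $\|k_a(\cdot,x)\|_a=1$ and $\|k_a(\cdot,x)-k_a(\cdot,x')\|_a^2=2-2k_a(x,x')$. ∎

## III. ALKIA-X

We first explain the idea of the proof (Section III-A) and recall the algorithm (Section III-B). The theorem is proved in Section III-C and compared with [1] in Section III-D.

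### A. Main idea

We apply Lemma 1 twice. Applied to $f$, it shows that the centered data on a small cube are close to zero. The algorithm accepts zero data with room to spare, so it also accepts these data. Applied to the residual, the lemma gives exactly the quantity that the algorithm keeps below $\epsilon$.

### B. The algorithm

Fix integers $0<\underline p<\overline p$ and set $\lambda:=2+2^{-\underline p}$. For a cubic sub-domain $\mathcal X_a$, let $X_{a,p}$ be its grid of $(1+2^p)^n$ points with spacing $2^{-p}\ell_a$. Let $\mu_a$ be the mean of $f$ over $X_{a,\underline p}$, and let $\tilde f_a:=f-\mu_a$ on $\mathcal X_a$.

*RKHS norm extrapolation:* For $j\in\{0,1\}$, let $y_{a,j}$ be the vector of values of $\tilde f_a$ on $X_{a,\underline p+j}$, and let $K_{a,j}$ be the kernel matrix of $k_a$ on this grid. The norm estimate is

$$\overline\Gamma_a:=\gamma_{a,0}\left(\frac{\gamma_{a,1}}{\gamma_{a,0}}\right)^{\lambda},\qquad\gamma_{a,j}:=\sqrt{y_{a,j}^\top K_{a,j}^{-1}y_{a,j}}+2^{-\lambda-1}\epsilon.\tag{3}$$

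*Grid size:* The level $p_a$ is the least integer $p\ge\underline p$ with

$$\overline\Gamma_a\min\Big\{1,\sqrt{2\mathfrak K(2^{-p-1}\sqrt n)}\Big\}\le\epsilon.\tag{4}$$

This is the rule [1, (18), (21)]. Indeed, it gives $p_a=\underline p$ if $\overline\Gamma_a\le\epsilon$, and otherwise, by (2),

$$p_a=\max\left\{\underline p,\ \left\lceil\log_2\frac{\sqrt n}{2\,\mathfrak K^{-1}\big(\tfrac12(\epsilon/\overline\Gamma_a)^2\big)}\right\rceil\right\}.$$

*Localized interpolation:* The grid $X_{a,p_a}$ divides $\mathcal X_a$ into local cubes $\mathcal X_c$. Let $V_c$ be the span of the functions $k_a(\cdot,v)$, where $v$ ranges over the vertices of $\mathcal X_c$. Let $\tilde h_c$ be the unique element of $V_c$ that agrees with $\tilde f_a$ at these vertices.

**Algorithm 1** (ALKIA-X [1, Algorithms 3 and 4])**.** Starting with $\mathcal X$, process each sub-domain $\mathcal X_a$ as follows.

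1. Query $f$ on $X_{a,\underline p+1}\supseteq X_{a,\underline p}$, and compute $\overline\Gamma_a$ and $p_a$.
2. If $p_a\le\overline p$, *accept* $\mathcal X_a$: query $f$ on $X_{a,p_a}$, and set $h:=\tilde h_c+\mu_a$ on each local cube $\mathcal X_c$.
3. Otherwise, *split* $\mathcal X_a$ into $2^n$ sub-domains of edge length $\ell_a/2$, and process these.

At a point shared by several local cubes, any of them may be used to evaluate $h$. The error bound requires the norm estimate to be valid.

**Assumption 2** ([1, Assumption 5])**.** On every accepted sub-domain, $\tilde f_a\in\mathcal H_a$ and $\|\tilde f_a\|_a\le\overline\Gamma_a$.

### C. Sample complexity and uniform approximation error

Let $X$ be the set of all queried points, including those queried on sub-domains that are later split.

**Theorem 1.** *Under Assumption 1, there is a constant $C>0$, depending only on $k$, $n$, and $\underline p$, such that for all $f\in\mathcal H$ and $\epsilon>0$, Algorithm 1 terminates with*

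$$\mathrm{card}(X)\le\big(1+2^{\overline p}\max\{1,2/L\}\big)^n,\qquad L:=\frac{\mathfrak K^{-1}\big(C(\epsilon/\|f\|_k)^2\big)}{\sqrt n},\tag{5}$$

*where $L=\infty$ if $f=0$. In particular, as $\epsilon/\|f\|_k\to0$,*

$$\mathrm{card}(X)=\mathcal O\left(\left(\frac{\sqrt n}{\mathfrak K^{-1}\big(C(\epsilon/\|f\|_k)^2\big)}\right)^{n}\right).\tag{6}$$

*If Assumption 2 also holds, then $h$ satisfies (1).*

*Proof.* Part I shows that small sub-domains are accepted, Part II counts the samples, and Part III bounds the error.

*Part I:* The grid and the kernel are both scaled by $\ell_a$, so $K_j:=K_{a,j}$ does not depend on $a$. Dividing (3) by $\epsilon$ therefore gives $\overline\Gamma_a/\epsilon=G(y_{a,0}/\epsilon,\,y_{a,1}/\epsilon)$ with the fixed function

$$G(z_0,z_1):=g_0\,(g_1/g_0)^\lambda,\qquad g_j:=\sqrt{z_j^\top K_j^{-1}z_j}+2^{-\lambda-1}>0.$$

This function is continuous, and $G(0)=2^{-\lambda-1}<1$. Hence, there is a $\delta>0$, depending only on $k$, $n$, and $\underline p$, such that $G(z)\le1$ whenever $\|z\|_\infty\le\delta$. Set $C:=\delta^2/2$.

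Suppose that $\ell_a\le L$. Since $\mu_a$ is an average of values of $f$ on $\mathcal X_a$, Lemma 1 on $\mathcal X$ and (2) give, for all $x\in\mathcal X_a$,

$$|\tilde f_a(x)|\le\sup_{x'\in\mathcal X_a}|f(x)-f(x')|\le\|f\|_k\sqrt{2\mathfrak K(\sqrt n\,\ell_a)}\le\delta\epsilon.$$

Thus $\overline\Gamma_a\le\epsilon$, so $p_a=\underline p$ and $\mathcal X_a$ is accepted.

*Part II:* Let $d\ge0$ be the least integer with $2^{-d}\le L$, so that $2^d\le\max\{1,2/L\}$. By Part I, every sub-domain is a dyadic cube of edge length at least $2^{-d}$, and the algorithm terminates. Every query lies in some $X_{a,p}$ with $p\le\overline p$, and hence in $\mathcal X\cap2^{-d-\overline p}\mathbb Z^n$. This grid has $(1+2^{d+\overline p})^n$ points, which proves (5). Since $L\to0$ as $\epsilon/\|f\|_k\to0$, (6) follows.

*Part III:* Let $x$ lie in a local cube $\mathcal X_c$ of an accepted sub-domain $\mathcal X_a$. The residual $r:=\tilde f_a-\tilde h_c\in\mathcal H_a$ vanishes at the vertices of $\mathcal X_c$. By the reproducing property, it is orthogonal to $V_c$, which contains $\tilde h_c$. Pythagoras' theorem and Assumption 2 give $\|r\|_a\le\|\tilde f_a\|_a\le\overline\Gamma_a$.

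A vertex $v$ nearest to $x$ satisfies $\|x-v\|_2/\ell_a\le2^{-p_a-1}\sqrt n$. Since $r(x)=r(x)-r(v)$, the two bounds of Lemma 1 and (4) yield

$$|f(x)-h(x)|=|r(x)|\le\overline\Gamma_a\min\Big\{1,\sqrt{2\mathfrak K(2^{-p_a-1}\sqrt n)}\Big\}\le\epsilon.\qquad∎$$

### D. Comparison with the original analysis

Theorem 1 contains both conclusions of [1, Theorem 2]. The table shows what replaces each step of the original proof.

| Step | Proof in [1] | Proof above |
|---|---|---|
| Termination | Hölder's inequality, a condition number bound, and estimates of the factors in (3) | $G$ is continuous and $G(0)<1$ |
| Sample count | Number of sub-domains times samples per sub-domain | One dyadic grid |
| Error | Golomb–Weinberger bound, an eigenvector of the kernel matrix, and an assumption on the maximizer of the power function | Pythagoras' theorem and Lemma 1 |

The following remarks are not needed for Theorem 1. They show that two further features of the original analysis remain available.

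**Remark 1** (Explicit constant)**.** The theorem in [1] only asserts that $C$ exists, but the estimates in its proof supply an admissible $\delta$. Let $\overline\kappa$ bound the $\infty$-norm condition numbers of $K_0$ and $K_1$, and let $N:=(1+2^{\underline p+1})^n$. Since $\|K_j\|_\infty\ge1$, we have $z_j^\top K_j^{-1}z_j\le N\overline\kappa\|z\|_\infty^2$. For $\|z\|_\infty\le\delta:=2^{-\lambda-1}/\sqrt{N\overline\kappa}$, both $g_j$ lie in $[2^{-\lambda-1},2^{-\lambda}]$, so $G(z)\le1$. Hence, (5) holds with the constant $C=(2^{2\lambda+3}N\overline\kappa)^{-1}$ of [1].

**Remark 2** (Testing the power function at the center)**.** The power function $P_c(x)\le1$ is the distance in $\mathcal H_a$ from $k_a(\cdot,x)$ to $V_c$. In [1, Proposition 2], the rule (4) serves to ensure $\overline\Gamma_aP_c(\overline x_c)\le\epsilon$ at the centers $\overline x_c$ of the local cubes. One could instead take the least level $p_a\ge\underline p$ that passes this test.

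Parts I and II apply unchanged to this variant, because $\overline\Gamma_a\le\epsilon$ still implies $p_a=\underline p$. For the error, [1, Assumption 2] states, after rescaling, that $P_c(x)\le P_c(\overline x_c)$ on $\mathcal X_c$. Under this assumption, $r\perp V_c$ gives $|r(x)|\le\|r\|_aP_c(x)\le\overline\Gamma_aP_c(\overline x_c)\le\epsilon$. Thus, the variant is also covered under the hypotheses of [1].

For the rule (4), no assumption on the power function was used. The Appendix shows that this assumption does not follow from Assumption 1.

## IV. Conclusion

We derived the guarantees of ALKIA-X from one Cauchy–Schwarz estimate, applied to the ground truth and to the residual. The closed-loop result [1, Corollary 2] uses the algorithm only through the error bound, so it also holds without the assumption on the power function. The validity of the norm estimate remains a hypothesis, as in [1]. However, the proof applies to any other estimate of the form $\epsilon\,G(\text{data}/\epsilon)$, provided that $G$ is continuous at zero and $G(0)<1$.

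## Appendix: The power function need not peak at the center

The following example imitates the nugget effect from kriging. Let $n=1$ and

$$\tilde k(s)=0.9\,e^{-s^2}+0.1\,e^{-10^4s^2}.$$

This convex combination of Gaussian kernels satisfies Assumption 1. Consider the cube $[0,0.2]$ with samples at its endpoints. With $u=\tilde k(x)$, $w=\tilde k(0.2-x)$, and $q=\tilde k(0.2)$, inverting the $2\times2$ kernel matrix gives the squared power function

$$P(x)^2=1-\frac{(u+w)^2}{2(1+q)}-\frac{(u-w)^2}{2(1-q)}.$$

At the center, $P(0.1)^2=0.1484\ldots$, whereas $P(0.05)^2=0.1514\ldots$. Hence, [1, Assumption 2] fails for this kernel.
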